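# Entropic regularization of uncertainty sets: stable robust solutions and optimality among monotone regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract** A robust solution may move by the square root of the change in its uncertainty set, even if the objective is uniformly strongly convex. We show that this can be repaired by modifying the set alone, without knowledge of the optimization problem. The proposed *entropic regularization* enlarges a compact convex set in $\mathbb R^d$ of diameter at most $D$ by at most $\varepsilon$, in any given norm. It applies to every problem on a fixed compact convex feasible set whose objective is affine in the uncertain parameters, with Lipschitz coefficients, and uniformly strongly convex over the enlarged sets. The exact robust solution becomes Lipschitz continuous in the Hausdorff distance. Its constant is twice the nominal sensitivity bound plus a term proportional to $\sqrt{d\log(2+D/\varepsilon)/\varepsilon}$. For $d\ge2$, small $\varepsilon$ and moderate curvature, this order is best possible among inclusion preserving regularizations, logarithm included. In the Euclidean norm, optimality holds set by set. Every inclusion preserving enlargement that commutes with rigid motions and has the same stability guarantee contains the entropic one, up to an absolute factor in the regularization parameter and the addition of a small ball. We apply the results to optimal portfolio execution and to linear objectives.

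**Keywords** Robust optimization · Uncertainty set · Regularization · Lipschitz stability · Portfolio execution

## 1 Introduction

Robust optimization replaces an estimate of the model parameters by an *uncertainty set* and minimizes the worst case cost over this set, see, e.g., [5]. The set is itself estimated, or chosen by judgment. A robust solution is therefore reliable only if it is insensitive to errors in the set.

Moazeni, Coleman and Li [14] observed that this can fail in optimal portfolio execution. They proposed to regularize the uncertainty set and then solve the robust problem exactly. Their regularization discards the scenarios for which the Hessian of the objective has a small eigenvalue. It is designed for one model, and its analysis gives no rate in terms of the distance between uncertainty sets. Two questions arise. Can an uncertainty set be regularized once, so that the robust problems later posed over it all have stable solutions? If so, how much must the set be changed?

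Existing stability results do not answer these questions. Strong convexity gives Hölder continuity of solutions with exponent $1/2$, see, e.g., [6]. For robust linear programs, Chan and Mar [8] prove Lipschitz continuity of the optimal value and of the set of approximate solutions. A Lipschitz selection, such as the Steiner point [3], can be applied to such a set, but the resulting procedure depends on the problem. Smoothing a support function by convolution [19] makes its gradient depend on the set in a Lipschitz manner, and the direct estimate gives a constant of order $1/\varepsilon$ at accuracy $\varepsilon$. The lower bounds on smoothing in [9, 17, 18] concern the smoothness of one fixed function or cone, rather than dependence on the set.

We consider objectives that are affine in $d$ uncertain parameters and strongly convex in the decision. The constraints are certain, as in [14]. Given $\beta>0$, we replace the maximum over an uncertainty set $\mathcal U$ by a soft maximum over all scenarios, penalized by their distance from $\mathcal U$. After a suitable normalization, this soft maximum is the exact worst case over a larger convex set $\mathcal E_\beta(\mathcal U)$. We establish three results.

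First, $\mathcal E_\beta$ makes the solutions of all these problems Lipschitz continuous in $\mathcal U$, provided strong convexity persists over the enlarged sets (Theorem 6.1). For sets of diameter at most $D$, an enlargement by $\varepsilon$ suffices for a constant that grows like $\sqrt{d\log(2+D/\varepsilon)/\varepsilon}$. No differentiability is needed, and the number of decision variables does not enter.

Second, for $d\ge2$, small $\varepsilon$ and moderate curvature, no inclusion preserving regularization achieves a better order, even on problems with one variable (Theorem 7.1). For other regularizations we prove the same bound without the logarithm.

Third, in the Euclidean norm, $\mathcal E_\beta$ is essentially the smallest regularization of its kind. Let $T$ be any inclusion preserving enlargement that commutes with rigid motions and offers the stability guarantee of $\mathcal E_\beta$. Theorem 7.4 shows that
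$$\mathcal E_{C_0\beta}(\mathcal U)\subseteq T(\mathcal U)+(d/\beta)B\qquad\text{for every compact convex }\mathcal U,$$
where $B$ is the unit ball and $C_0$ is an absolute constant.

The construction draws on familiar ideas: entropic smoothing [4, 15], the log-Laplace transform of a convex body [7], and the insensitivity of a Gibbs measure to bounded changes of its potential [12]. The lower bounds use an averaging over sign vectors in the spirit of Assouad [2], which we iterate over many scales. The third result also relies on Milman's ellipsoid [13] and on Vershynin's count of lattice cells [21].

Section 2 describes the problem class, and Sect. 3 gives an example of instability. Section 4 reduces stability to a property of the sets alone. The regularization is defined in Sect. 5, its stability is proved in Sect. 6, and its optimality in Sect. 7. Section 8 contains two applications, and Sect. 9 concludes.

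## 2 Robust problems with an uncertain objective

Fix a norm $\|\cdot\|$ on the parameter space $\mathbb R^d$, with unit ball $B$ and dual norm $\|\cdot\|_*$. Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb R^d$. Let $\mathcal K_D$ consist of those with diameter at most $D$, so that $\mathcal K_\infty=\mathcal K$. The support function and the Hausdorff distance are
$$h_{\mathcal U}(\theta)\overset{\rm def}{=}\max_{u\in\mathcal U}\langle u,\theta\rangle,\qquad \mathbf{Haus}(\mathcal U,\mathcal U')=\max_{\|\theta\|_*\le1}|h_{\mathcal U}(\theta)-h_{\mathcal U'}(\theta)|.$$
The maximizers in the first formula form the subdifferential $\partial h_{\mathcal U}(\theta)$.

A *problem with constants* $(K,M)$ consists of a nonempty compact convex subset $\mathcal R$ of a Euclidean space and an objective
$$\Upsilon(z,u)=f(z)+\langle u,\varphi(z)\rangle .$$
Here $f$ is continuous, and for all $z,z'\in\mathcal R$,
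$$\|\varphi(z)-\varphi(z')\|_*\le K\|z-z'\|_2,\qquad \|\varphi(z)\|_*\le M .$$
Its robust counterpart is
$$RC(\mathcal U):\qquad \min_{z\in\mathcal R}\ \max_{u\in\mathcal U}\ \Upsilon(z,u).$$
For $\rho>0$, we call $\mathcal U$ *$\rho$-admissible* if $\Upsilon(\cdot,u)-\frac\rho2\|\cdot\|_2^2$ is convex on $\mathcal R$ for every $u\in\mathcal U$. Then $RC(\mathcal U)$ has a unique solution $z(\mathcal U)$.

Portfolio execution [1, 14] is an instance. A holding $\bar S\ge0$ in $m$ assets is sold over $N$ periods of length $\tau$. The positions are $x_0=\bar S,x_1,\dots,x_N=0$, the trades are $n_k=x_{k-1}-x_k\ge0$, and $z=(x_1,\dots,x_{N-1})$. The uncertain parameter $u=(H,G)$ consists of the temporary and permanent impact matrices, so $d=2m^2$. With risk aversion $\mu\ge0$ and covariance matrix $C$,
$$\Upsilon(z,u)=\mu\tau\sum_{k=1}^N x_k^TCx_k+\frac1\tau\sum_{k=1}^N n_k^THn_k+\sum_{k=1}^N x_k^TGn_k .\tag{1}$$
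For this model we use the norm $\|(H,G)\|=\frac2\tau\|H\|_2+\|G\|_2$ of [14]. Let $\lambda(u)$ be the smallest eigenvalue of the Hessian of (1) for $\mu=0$. The regularized set of [14] is
$$\mathcal V(\mathcal U,\rho)=\{u\in\mathcal U:\lambda(u)\ge\rho\}.$$

In general, a *regularization* is a map $T$ from $\mathcal K$ or $\mathcal K_D$ to $\mathcal K$. It is *monotone* if it preserves inclusion, and an *enlargement* if $\mathcal U\subseteq T(\mathcal U)$ for all $\mathcal U$.

**Definition 2.1** A regularization $T:\mathcal K\to\mathcal K$ is *$\beta$-stable* if
$$\|z(T(\mathcal U))-z(T(\mathcal U'))\|_2\le\Big(\frac{2K}{\rho}+\sqrt{\frac{\beta M}{\rho}}\Big)\mathbf{Haus}(\mathcal U,\mathcal U')\tag{2}$$
for all $K,M,\rho>0$, every problem with constants $(K,M)$, and all $\mathcal U,\mathcal U'$ for which $T(\mathcal U)$ and $T(\mathcal U')$ are $\rho$-admissible.

## 3 Instability of the classical robust solution

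A lower bound on the Hessian does not give Lipschitz stability. Neither does a slight shrinking of the set.

**Example 3.1** In (1), take $m=N=2$, $\tau=1$, $\mu=0$ and $\bar S=(1,1)^T/\sqrt2$. Let $J$ be the rotation by $\pi/2$, and consider
$$H=(\tfrac12+b)I+cJ,\qquad G=2bI+aJ .$$
With $y=x_1^TJ\bar S$, the cost is
$$\tfrac14+\|x_1-\bar S/2\|_2^2+ay+b .$$
Its Hessian is always $2I$. Fix $\varepsilon>0$. For $0<\alpha\le1$, let $\mathcal U^\pm$ be the segments given by
$$(a,b,c)=t\,(2\alpha,\mp\alpha^2,\varepsilon),\qquad |t|\le1 .$$
Their Hausdorff distance is at most $8\alpha^2$.

At $x_1^\pm=\bar S/2\pm(\alpha/2)J\bar S$, all scenarios in $\mathcal U^\pm$ have the same cost. Moreover, $x_1^\pm$ is optimal for the scenario $t=\mp1/2$. Hence $x_1^\pm$ is the robust solution for every subsegment of $\mathcal U^\pm$ that contains its middle half. The two solutions are at distance $\alpha$.

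The parameter $c$ does not affect the cost, but it makes each segment at least $4\varepsilon$ long. Thus every compact convex subset of $\mathcal U^\pm$ within Hausdorff distance $\varepsilon$ of it contains the middle half. Consequently, no regularization with $T(\mathcal U)\subseteq\mathcal U\subseteq T(\mathcal U)+\varepsilon B$ yields a Hölder exponent above $1/2$. The same holds for $\mathcal V(\cdot,\rho)$ with $\rho\le2$, which leaves both segments unchanged.

Adding a ball is not a general remedy either. Consider the cost $y^2+ay+b$ on $[-1,1]$, with the Euclidean norm on $(a,b)$ and the corresponding segments. A ball of radius $\varepsilon\le2$ adds the term $\varepsilon\sqrt{1+y^2}$, and the minimizers remain at $\pm\alpha/2$.

## 4 Stability in terms of worst case scenarios

Let $\mathcal V,\mathcal V'\in\mathcal K$. A *defect* of this pair at $(\theta,\theta')$ is a number
$$\Delta=\langle u-u',\theta'-\theta\rangle,\qquad u\in\partial h_{\mathcal V}(\theta),\quad u'\in\partial h_{\mathcal V'}(\theta').$$
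Such expressions are used to compare monotone operators, see [22]. Defects determine exactly how far robust solutions can move.

**Proposition 4.1** *Let $\mathcal V,\mathcal V'\in\mathcal K$ and $\rho>0$.*

(a) *Suppose both sets are $\rho$-admissible for a problem, with solutions $z$ and $z'$. Then $\rho\|z-z'\|_2^2\le\Delta$ for some defect $\Delta$ at $(\varphi(z),\varphi(z'))$.*

(b) *Let $\Delta>0$ be a defect at $(\theta,\theta')$. There is a problem in one variable, with constants*
$$K=\|\theta-\theta'\|_*\sqrt{\rho/\Delta},\qquad M=\max\{\|\theta\|_*,\|\theta'\|_*\},$$
*for which every set is $\rho$-admissible and $|z(\mathcal V)-z(\mathcal V')|=\sqrt{\Delta/\rho}$.*

*Proof* (a) By the minimax theorem [20], the two problems have saddle points $(z,u)$ and $(z',u')$. Thus $u\in\partial h_{\mathcal V}(\varphi(z))$ and $u'\in\partial h_{\mathcal V'}(\varphi(z'))$. Strong convexity gives
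$$\Upsilon(z',u)-\Upsilon(z,u)\ge\tfrac\rho2\|z-z'\|_2^2,\qquad \Upsilon(z,u')-\Upsilon(z',u')\ge\tfrac\rho2\|z-z'\|_2^2 .$$
The sum of the left sides is the defect.

(b) Let $u,u'$ realize $\Delta$. Put $\ell=\sqrt{\Delta/\rho}$, $\mathcal R=[0,\ell]$ and
$$\varphi(z)=\theta+\frac z\ell(\theta'-\theta),\qquad f(z)=\frac\rho2z^2-\frac z\ell\langle u,\theta'-\theta\rangle .$$
Up to additive constants, $\Upsilon(z,u)=\frac\rho2z^2$ and $\Upsilon(z,u')=\frac\rho2(z-\ell)^2$. Hence $(0,u)$ and $(\ell,u')$ are saddle points of $RC(\mathcal V)$ and $RC(\mathcal V')$, respectively. □

For singletons, part (a) gives the nominal sensitivity bound $K/\rho$. For general sets at distance $\delta$, it gives $\rho\|z-z'\|_2^2\le2M\delta$, which is the exponent $1/2$ seen in Example 3.1. To do better, we need defects that are quadratic in $\delta$ when $\theta$ and $\theta'$ are close.

## 5 Entropic regularization

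Fix a *regularization parameter* $\beta>0$. For $\mathcal U\in\mathcal K$ and $\|y\|_*<2\beta$, define
$$\Lambda_{\mathcal U}(y)\overset{\rm def}{=}d+\log\frac{\int_{\mathbb R^d}\exp\big(\langle u,y\rangle-2\beta\operatorname{dist}(u,\mathcal U)\big)\,du}{\int_{\mathbb R^d}\exp(-2\beta\|u\|)\,du}.\tag{3}$$
The integrand decays exponentially, so $\Lambda_{\mathcal U}$ is smooth. Its gradient and Hessian are the mean and covariance of the probability density proportional to the upper integrand. In particular, $\Lambda_{\mathcal U}$ is convex.

The *entropic regularization* $\mathcal E_\beta(\mathcal U)$ is specified by
$$h_{\mathcal E_\beta(\mathcal U)}(\theta)=\frac1\beta\Lambda_{\mathcal U}(\beta\theta)\qquad\text{for }\|\theta\|_*=1 .\tag{4}$$
We must show that (4) defines a support function. The following standard estimates are needed.

**Lemma 5.1** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex, with bounded sublevel sets and minimum $0$. Then*
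$$\int\psi e^{-\psi}\le d\int e^{-\psi},\qquad \int e^{-\psi}\le2\operatorname{vol}\{\psi\le d\}.$$

*Proof* Put $v(t)=\operatorname{vol}\{\psi\le t\}$. By convexity, $v(t)/t^d$ is nonincreasing. Fubini's theorem gives
$$\int(\psi-d)e^{-\psi}=\int_0^\infty(t-d-1)e^{-t}v(t)\,dt\le\frac{v(d+1)}{(d+1)^d}\int_0^\infty(t-d-1)t^de^{-t}\,dt=0 .$$
Also $v(t)\le(1+(t/d)^d)v(d)$. Hence $\int e^{-\psi}=\int_0^\infty e^{-t}v(t)\,dt\le(1+d!/d^d)v(d)$. □

The enlargement in a direction $\theta$ depends on how many scenarios are nearly worst in that direction. For $\|\theta\|_*=1$ and $r>0$, set
$$\operatorname{Cap}(\mathcal U,\theta,r)=\{u\in\mathcal U:\langle u,\theta\rangle\ge h_{\mathcal U}(\theta)-r\},\qquad
\Phi(\mathcal U,\theta,r)=\log\frac{\operatorname{vol}(\operatorname{Cap}(\mathcal U,\theta,r)+rB)}{\operatorname{vol}(rB)} .$$

**Proposition 5.1** *Formula (4) defines a monotone enlargement $\mathcal E_\beta:\mathcal K\to\mathcal K$ that commutes with translations and linear isometries. For $\|\theta\|_*=1$,*
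$$d\le\beta\big(h_{\mathcal E_\beta(\mathcal U)}(\theta)-h_{\mathcal U}(\theta)\big)\le\Phi(\mathcal U,\theta,d/\beta)+4d .\tag{5}$$
*In particular, $\mathcal U\subseteq\mathcal E_\beta(\mathcal U)\subseteq\mathcal U+\varepsilon B$ for all $\mathcal U\in\mathcal K_D$ when*
$$\beta=\frac{10\,d}{\varepsilon}\log\Big(2+\frac D\varepsilon\Big).\tag{6}$$

*Proof* Let $\|y\|_*\le\beta$ and $u_0\in\partial h_{\mathcal U}(y)$. We have $\operatorname{dist}(u,\mathcal U)\le\|u-u_0\|$. Jensen's inequality for the symmetric density proportional to $e^{-2\beta\|u\|}$ therefore yields
$$\Lambda_{\mathcal U}(y)\ge h_{\mathcal U}(y)+d.\tag{7}$$

Consider the convex function
$$\psi(u)=2\beta\operatorname{dist}(u,\mathcal U)+h_{\mathcal U}(y)-\langle u,y\rangle ,$$
which vanishes at $u_0$. If $\bar u$ is a point of $\mathcal U$ nearest to $u$, then
$$\psi(u)\ge\beta\operatorname{dist}(u,\mathcal U)+\big(h_{\mathcal U}(y)-\langle\bar u,y\rangle\big).\tag{8}$$
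Both terms on the right are nonnegative. In particular,
$$\langle u,y\rangle-h_{\mathcal U}(y)\le\beta\operatorname{dist}(u,\mathcal U)\le\psi(u).$$
Average this with respect to the density proportional to $e^{-\psi}$. Lemma 5.1 and (7) give
$$\langle\nabla\Lambda_{\mathcal U}(y),y\rangle\le h_{\mathcal U}(y)+d\le\Lambda_{\mathcal U}(y).\tag{9}$$

The perspective
$$g_{\mathcal U}(\theta,t)=t\Lambda_{\mathcal U}(\theta/t),\qquad t>0,\quad \|\theta\|_*\le\beta t,$$
is convex and positively homogeneous. By (9) it is nondecreasing in $t$. The homogeneous extension of (4) is $h(\theta)=g_{\mathcal U}(\theta,\|\theta\|_*/\beta)$, with $h(0)=0$. If $\theta$, $\theta'$ and $\theta+\theta'$ are nonzero, then
$$h(\theta+\theta')\le g_{\mathcal U}\big(\theta+\theta',(\|\theta\|_*+\|\theta'\|_*)/\beta\big)\le h(\theta)+h(\theta').$$
Also $h(\theta)+h(-\theta)\ge0$ by (7). Thus $h$ is finite and sublinear, and is the support function of a member of $\mathcal K$. Monotonicity and the invariance properties follow directly from (3).

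The lower bound in (5) is (7). For the upper bound, take $y=\beta\theta$ and $r=d/\beta$. By (8),
$$\{\psi\le d\}\subseteq\operatorname{Cap}(\mathcal U,\theta,r)+rB.$$
The denominator in (3) equals $d!\operatorname{vol}(B)/(2\beta)^d$, which is at least $(2e)^{-d}\operatorname{vol}(rB)$. By Lemma 5.1, the middle term of (5) is at most $d+\log2+d\log(2e)+\Phi\le\Phi+4d$.

Finally, $\Phi\le d\log(1+D/r)$ on $\mathcal K_D$. Write $l=\log(2+D/\varepsilon)\ge\log2$. Under (6), $r=\varepsilon/(10l)$, and the enlargement is at most
$$r\big(4+\log(1+10lD/\varepsilon)\big)\le r\big(4+\log(10l)+l\big)\le r(5.31+2l)\le\varepsilon .\qquad\square$$

## 6 Stability of the regularized robust solution

**Theorem 6.1** *Let $\mathcal U,\mathcal U'\in\mathcal K$ and $\delta=\mathbf{Haus}(\mathcal U,\mathcal U')$. Every defect of $(\mathcal E_\beta(\mathcal U),\mathcal E_\beta(\mathcal U'))$ at $(\theta,\theta')$ satisfies*
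$$\Delta\le2\delta\,\big|\|\theta\|_*-\|\theta'\|_*\big|+\beta\delta^2\,\frac{\|\theta\|_*+\|\theta'\|_*}{2}.\tag{10}$$
*Consequently, $\mathcal E_\beta$ is $\beta$-stable, for every norm on $\mathbb R^d$.*

*Proof* Let $u,u'$ realize the defect. The function
$$q=2\beta\big(\operatorname{dist}(\cdot,\mathcal U)-\operatorname{dist}(\cdot,\mathcal U')\big)$$
satisfies $|q|\le2\beta\delta$. Hence $|\Lambda_{\mathcal U}-\Lambda_{\mathcal U'}|\le2\beta\delta$, and the regularized sets are within distance $2\delta$. If $\theta'=0$, this gives $\Delta=\langle u'-u,\theta\rangle\le2\delta\|\theta\|_*$. The case $\theta=0$ is symmetric.

Assume now that both directions are nonzero. For $s\in[0,1]$, put
$$v=\theta'-\theta,\qquad \kappa=\frac{\|\theta'\|_*-\|\theta\|_*}{\beta},\qquad \theta_s=\theta+sv,\qquad t_s=\frac{\|\theta\|_*}{\beta}+s\kappa .$$
Then $t_s>0$, and $y_s=\theta_s/t_s$ satisfies $\|y_s\|_*\le\beta$. Define $\Lambda_s$ by (3), with the distance replaced by $(1-s)\operatorname{dist}(\cdot,\mathcal U)+s\operatorname{dist}(\cdot,\mathcal U')$. Let
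$$w_s=v-\kappa y_s,\qquad \Psi(s)=\kappa\Lambda_s(y_s)+\langle\nabla\Lambda_s(y_s),w_s\rangle .$$

The number $\Psi(0)$ is the derivative of $g_{\mathcal U}(\theta_s,t_s)$ at $s=0$. Since $g_{\mathcal U}$ is nondecreasing in $t$, for small $s\ge0$ we have
$$\langle u,\theta_s\rangle\le h_{\mathcal E_\beta(\mathcal U)}(\theta_s)\le g_{\mathcal U}(\theta_s,t_s),$$
with equality at $s=0$. Therefore $\langle u,v\rangle\le\Psi(0)$. The same argument at $s=1$ gives $\langle u',v\rangle\ge\Psi(1)$. Thus $\Delta\le\Psi(0)-\Psi(1)$.

Let $X$ be a random vector with the density associated with $\Lambda_s(y_s)$, and let $\sigma^2$ be the variance of $\langle X,w_s\rangle$. We have $dy_s/ds=w_s/t_s$ and $dw_s/ds=-\kappa w_s/t_s$. When $\Psi$ is differentiated, the two terms containing $\langle\nabla\Lambda_s,w_s\rangle$ cancel. This leaves
$$\begin{aligned}\Psi'(s)&=\kappa\,\mathbf E\,q(X)+\mathbf{Cov}\big(q(X),\langle X,w_s\rangle\big)+\sigma^2/t_s\\
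&\ge-2\beta\delta|\kappa|-2\beta\delta\sigma+\sigma^2/t_s\\&\ge-2\beta\delta|\kappa|-\beta^2\delta^2t_s .\end{aligned}$$
Integration over $[0,1]$ proves (10).

For the last assertion, let $x$ be the distance between the two robust solutions. Proposition 4.1(a) and (10) give $\rho x^2\le2K\delta x+\beta M\delta^2$, which implies (2). □

**Corollary 6.1** *Choose $\beta$ by (6), and consider a problem with constants $(K,M)$. On the sets $\mathcal U\in\mathcal K_D$ for which $\mathcal U+\varepsilon B$ is $\rho$-admissible, the map $\mathcal U\mapsto z(\mathcal E_\beta(\mathcal U))$ has Lipschitz constant at most*
$$\frac{2K}\rho+\sqrt{\frac{10\,dM\log(2+D/\varepsilon)}{\rho\,\varepsilon}} .\tag{11}$$
*The worst case cost of $z(\mathcal E_\beta(\mathcal U))$ over $\mathcal U$ exceeds the optimal value of $RC(\mathcal U)$ by at most $M\varepsilon$.*

*Proof* Combine Theorem 6.1 with Proposition 5.1. The latter also shows that regularization raises the worst case cost of each decision by an amount in $[0,M\varepsilon]$. □

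The set $\mathcal E_\beta(\mathcal U)$ does not depend on $\mathcal R$, $f$, $\varphi$ or $\rho$. Since it contains $\mathcal U$, the regularized optimal value remains a valid cost guarantee for every original scenario.

## 7 Optimality of the regularization

Stability forces a regularization to add extra cost in directions where many scenarios tie. We first quantify this at one scale. Monotonicity then allows the contributions of different scales to be added.

### 7.1 The contribution of one scale

A function $F:\mathcal K_D\times\mathbb R^d\to\mathbb R$ has *property* $P(\eta,\alpha)$ if
$$F(\mathcal W,\xi)+F(\mathcal W',\xi)\le F(\mathcal W,\xi+v)+F(\mathcal W',\xi-v)+\eta/2\tag{12}$$
whenever $\mathbf{Haus}(\mathcal W,\mathcal W')\le2\eta$, $\|v\|_*\le\alpha$ and $\|\xi\pm v\|_*\le2$.

**Lemma 7.1** *Let $T:\mathcal K_D\to\mathcal K$. Suppose that every defect of $(T(\mathcal W),T(\mathcal W'))$ at $(\theta,\theta')$ is at most $\eta/2$ whenever $\mathbf{Haus}(\mathcal W,\mathcal W')\le2\eta$, $\|\theta-\theta'\|_*\le\alpha$ and $\|\theta\|_*,\|\theta'\|_*\le2$. Then $F(\mathcal W,\xi)=h_{T(\mathcal W)}(\xi)$ has property $P(\eta,\alpha)$.*

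*Proof* For almost every $t\in[0,1]$, the derivative of the Lipschitz function
$$t\mapsto F(\mathcal W',\xi+(t-1)v)-F(\mathcal W,\xi+tv)$$
is a defect at $(\xi+tv,\xi+(t-1)v)$. Integrating gives (12). □

We also use the condition
$$\mathcal U+a\subseteq\mathcal W\quad\Longrightarrow\quad F(\mathcal W,\xi)\ge F(\mathcal U,\xi)+\langle a,\xi\rangle\quad\text{for all }\xi.\tag{13}$$
It holds for $F(\mathcal W,\xi)=h_{T(\mathcal W)}(\xi)$ if $T$ is monotone and commutes with translations.

**Lemma 7.2** *Let $F$ have property $P(\eta,\alpha)$. Let $e,\theta,v_1,\dots,v_k$ satisfy*
$$\|e\|=\langle e,\theta\rangle=1,\qquad\langle e,v_i\rangle=0,\qquad\|v_i\|_*\le\alpha.$$
*Let $\mathcal U,\mathcal A\in\mathcal K$, where $\langle w,\theta\rangle=0$ for all $w\in\mathcal A$ and*
$$\{(\langle w,v_1\rangle,\dots,\langle w,v_k\rangle):w\in\mathcal A\}=[-\eta,\eta]^k .$$
*For $s\in\{-1,1\}^k$, define*
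$$x_s=\sum_is_iv_i,\qquad \mathcal A_s=\{w-\langle w,x_s\rangle e:w\in\mathcal A\},\qquad \mathcal W_s=\mathcal U+\mathcal A_s .$$
*Assume that $\mathcal W_s\in\mathcal K_D$ and $\|\theta+x_s\|_*\le2$ for all $s$. Then:*

(a) $h_{\mathcal A_s}(\theta)=k\eta$ *and* $h_{\mathcal A_s}(\theta+x_s)=0$.

(b) *For uniformly distributed $s$,* $\ \mathbf E\,F(\mathcal W_s,\theta+x_s)\ge\mathbf E\,F(\mathcal W_s,\theta)-k\eta/4$.

(c) *If (13) holds, then $F(\mathcal W_s,\theta+x_s)\ge F(\mathcal U,\theta)+3k\eta/4$ for some $s$.*

*Proof* The pairing of $w-\langle w,x_s\rangle e$ with $\theta$ is $-\langle w,x_s\rangle$. Its pairing with $\theta+x_s$ is $0$. This proves (a).

For (b), put $m_j=\mathbf E\,F(\mathcal W_s,\theta+\sum_{i\le j}s_iv_i)$. Suppose that $s$ and $s'$ differ only in that $s_j=1$ and $s_j'=-1$. Then
$$\mathbf{Haus}(\mathcal W_s,\mathcal W_{s'})\le2\max_{w\in\mathcal A}|\langle w,v_j\rangle|=2\eta .$$
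Apply (12) with $\xi=\theta+\sum_{i<j}s_iv_i$ and $v=v_j$. This is allowed because $\xi\pm v$ are averages of vectors of the form $\theta+x_{s''}$. Averaging over all such pairs gives $m_j\ge m_{j-1}-\eta/4$. Summing over $j$ proves (b).

Finally, (a) and (13) give $F(\mathcal W_s,\theta)\ge F(\mathcal U,\theta)+k\eta$ for every $s$. Thus (c) follows from (b). □

### 7.2 The best Lipschitz constant

**Theorem 7.1** *Let $d\ge2$ and $D,\varepsilon,K,M,\rho\in(0,\infty)$, with $\rho M\le DK^2$. Put $Q=D/\varepsilon$ if the norm is Euclidean, and $Q=D/((d-1)\varepsilon)$ otherwise. Assume $Q\ge175$.*

*Let $T:\mathcal K_D\to\mathcal K$ satisfy $\mathbf{Haus}(T(\mathcal U),\mathcal U)\le\varepsilon$ for all $\mathcal U$. Suppose that $\mathcal U\mapsto z(T(\mathcal U))$ is $L$-Lipschitz for every problem in one variable with constants $(K,M)$ for which all sets are $\rho$-admissible. Then*
$$L^2\ge\frac{(d-1)M}{112\,\rho\varepsilon}.$$
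*If $T$ is monotone, then*
$$L^2\ge\frac{(d-1)M}{112\,\rho\varepsilon}\,\big\lfloor\log_{25}(Q/7)\big\rfloor .$$

*Proof* Put $k=d-1$. Let $J=1$ for the first assertion, and $J=\lfloor\log_{25}(Q/7)\rfloor$ for the second. Set
$$\eta=\frac{7\varepsilon}{kJ},\qquad \alpha=\sqrt{\eta/D}.$$
Suppose the assertion fails. Then $16\eta\rho L^2\le M$.

*The function $F(\mathcal W,\xi)=h_{T(\mathcal W)}(\xi)$ has property $P(\eta,\alpha)$.* Consider a defect $\Delta>0$ under the conditions of Lemma 7.1. Multiplying both directions by $M/2$ gives the defect $M\Delta/2$. Proposition 4.1(b) provides a problem with constants $(\alpha\sqrt{\rho M/(2\Delta)},M)$ whose solutions differ by $\sqrt{M\Delta/(2\rho)}$. If the first constant exceeds $K$, then
$$\Delta<\frac{\alpha^2\rho M}{2K^2}\le\frac\eta2.$$
Otherwise the hypothesis applies and gives $\Delta\le8\eta^2\rho L^2/M\le\eta/2$. Lemma 7.1 proves the claim. Note also that
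$$|F(\mathcal W,\xi)-h_{\mathcal W}(\xi)|\le\varepsilon\|\xi\|_*.\tag{14}$$

*The test sets.* By Auerbach's lemma [11], there is a basis $e_0,\dots,e_k$ of unit vectors whose dual basis $e_0^*,\dots,e_k^*$ also consists of unit vectors. In the Euclidean case choose it orthonormal and put $\gamma=\sqrt k$. Otherwise put $\gamma=k$. If all $|t_i|\le1$, then $\|\sum_{i=1}^kt_ie_i\|\le\gamma$ and $\|\sum_{i=1}^kt_ie_i^*\|_*\le\gamma$. Since $Q=kD/(\gamma^2\varepsilon)$,
$$(5^J\gamma\alpha)^2=\frac{7\cdot25^J}{JQ}\le1 .\tag{15}$$

Let $\alpha_j=5^{1-j}\alpha$ and $a_j=\eta/\alpha_j=5^{j-1}\alpha D$. Start from $\mathcal U_0=\{0\}$ and $\theta_0=e_0^*$. At stage $j=1,\dots,J$, use Lemma 7.2 with $\mathcal U=\mathcal U_{j-1}$, $\theta=\theta_{j-1}$, $e=e_0$, $v_i=\alpha_je_i^*$ and
$$\mathcal A=\Big\{\sum_{i=1}^kt_i\big(e_i-\langle e_i,\theta_{j-1}\rangle e_0\big):|t_i|\le a_j\Big\}.$$
For a sign vector $s$ to be chosen, put $\mathcal U_j=\mathcal W_s$ and $\theta_j=\theta_{j-1}+x_s$.

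We check the size conditions of the lemma for arbitrary signs. By (15), $\|\theta_j-e_0^*\|_*\le\frac54\gamma\alpha\le\frac14$. Each point of $\mathcal A_s$ has the form $w-\langle w,\theta_j-e_0^*\rangle e_0$ with $w=\sum_{i=1}^k t_ie_i$, so its norm is at most $\frac54\gamma a_j$. Hence
$$\operatorname{diam}\mathcal U_j\le\tfrac52\gamma\sum_{l\le J}a_l\le5\gamma a_J\le D .$$

*General $T$.* Use the first stage only. Lemma 7.2(a), (b) and (14) give $2\varepsilon\ge k\eta-\varepsilon-k\eta/4$. This contradicts $k\eta=7\varepsilon$.

*Monotone $T$.* The bounded functions on the abelian group $\mathbb R^d$ admit a translation invariant mean, that is, a positive normalized linear functional invariant under translations [10]. Replace $F(\mathcal W,\xi)$ by the mean over $a\in\mathbb R^d$ of
$$h_{T(\mathcal W+a)}(\xi)-\langle a,\xi\rangle .$$
This function of $a$ is bounded by (14). The new $F$ still satisfies (12) and (14). It satisfies (13) by monotonicity and invariance of the mean.

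At each stage choose $s$ by Lemma 7.2(c). By part (a) of that lemma,
$$h_{\mathcal U_j}(\theta_j)=h_{\mathcal U_{j-1}}(\theta_j)\le h_{\mathcal U_{j-1}}(\theta_{j-1})+k\alpha_j\sum_{l<j}a_l\le h_{\mathcal U_{j-1}}(\theta_{j-1})+\frac{k\eta}4 .$$
Therefore $F(\mathcal U_j,\theta_j)-h_{\mathcal U_j}(\theta_j)$ increases by at least $k\eta/2$ per stage. By (14), its total increase is at most $3\varepsilon$. This contradicts $Jk\eta/2=7\varepsilon/2$. □

Suppose that $\varepsilon K^2\le\rho M\le DK^2$, so that $K/\rho\le\sqrt{M/(\rho\varepsilon)}$. Then (11) and Theorem 7.1 determine the best constant attainable by a monotone regularization. Up to absolute factors it is
$$\sqrt{\frac{dM\log(D/\varepsilon)}{\rho\,\varepsilon}} .$$
This holds for the Euclidean norm when $D\ge175\varepsilon$, and for every norm when $D\ge175d^2\varepsilon$.

### 7.3 The smallest stable enlargement

Theorem 7.1 concerns the worst uncertainty set. We now compare regularizations on each set and in each direction. In this subsection the norm is Euclidean.

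We use two results from convex geometry. The first follows by applying Milman's theorem [13] to $Y-Y$, together with the Rogers–Shephard inequality $\operatorname{vol}(Y-Y)\le4^n\operatorname{vol}(Y)$ [16].

**Theorem 7.2** ([13, 16]) *There is an absolute constant $c_0$ such that every convex body $Y\subset\mathbb R^n$ is covered by at most $c_0^n$ translates of an ellipsoid of volume at most $4^n\operatorname{vol}(Y)$.*

An integer cell in $\mathbb R^I$ is a translate of $[0,1]^I$ by an integer vector. Write $\pi_I$ for the coordinate projection onto $\mathbb R^I$.

**Theorem 7.3** ([21], Theorem 2.4) *For a compact convex set $Y\subset\mathbb R^n$,*
$$|Y\cap\mathbb Z^n|\le1+\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}\#\{\text{integer cells contained in }\pi_IY\}.$$

Together they show that a set with a large neighborhood has a projection containing a large box.

**Lemma 7.3** *Let $A\subset\mathbb R^n$ be nonempty, compact and convex, and let $r>0$. There are orthonormal vectors $e_1,\dots,e_k$, with $k\ge0$, and numbers $a_i>0$ such that the orthogonal projection of $A$ onto their span contains a translate of $\prod_i[-a_i,a_i]$, and*
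$$\sum_{i=1}^k\log\frac{a_i\sqrt n}{r}\ge\frac12\log\frac{\operatorname{vol}(A+rB)}{\operatorname{vol}(rB)}-C_2n .$$
*Here $B$ is the unit ball of $\mathbb R^n$ and $C_2$ is an absolute constant.*

*Proof* Rescale so that $r=\sqrt n$. Write $X\lesssim Y$ if $X\le c^nY$ for an absolute constant $c$. The cube $B_\infty=[-1,1]^n$ lies in $\sqrt nB$, and $1\le\operatorname{vol}(\sqrt nB)\lesssim1$. In a tiling by translates of $B_\infty$, the tiles that meet $\sqrt nB$ lie in $3\sqrt nB$. Hence $\sqrt nB$ is covered by $\lesssim1$ translates of $B_\infty$.

Apply Theorem 7.2 to $A_1=A+\sqrt nB$. Choose orthonormal coordinates along the axes of the ellipsoid, and let its semiaxes be $\sqrt n\,b_i$. Then $A_1$ is covered by $\lesssim1$ translates of the box $P=\prod_i[-b_i,b_i]$, and
$$\prod_ib_i\lesssim\operatorname{vol}(A_1)\lesssim\prod_ib_i .\tag{16}$$
The set $A_1$ contains a translate of $B_\infty$. Projecting the covering onto the coordinates with $b_i<1$ shows that $\prod_{b_i<1}b_i^{-1}\lesssim1$. We may therefore replace each $b_i$ by $\max\{b_i,1\}$, retaining (16) and the covering.

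Now $A+B_\infty\subseteq A_1$ and $\operatorname{vol}(A_1)\lesssim\operatorname{vol}(A+B_\infty)$. Thus the intersection $Y$ of $A+B_\infty$ with some translate of $P$ has volume $\gtrsim\prod_ib_i$. By averaging, some translate of the lattice $\prod_i\sqrt{b_i}\,\mathbb Z$ has $\gtrsim\prod_i\sqrt{b_i}$ points in $Y$.

Apply Theorem 7.3 to this lattice, after translating and rescaling the coordinates. Each $\pi_IY$ contains at most $\prod_{i\in I}2\sqrt{b_i}$ cells, and there are $2^n$ index sets. Hence there is a set $I$, possibly empty, such that $\pi_IY$ contains a cell and
$$\prod_{i\in I}\sqrt{b_i}\gtrsim\prod_{i=1}^n\sqrt{b_i}.$$
Both properties persist when the indices with $b_i<16$ are removed from $I$.

For the remaining indices put $a_i=\sqrt{b_i}/2-1\ge\sqrt{b_i}/4$. Then $\pi_IA+\pi_IB_\infty$ contains a translate of $\prod_{i\in I}[-a_i,a_i]+\pi_IB_\infty$. Comparing support functions cancels the cube. Finally, (16) gives $\prod_{i\in I}a_i\gtrsim\operatorname{vol}(A_1)^{1/2}$, which proves the lemma. □

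We can now prove the converse of the upper bound in (5).

**Theorem 7.4** *There are absolute constants $c_1,C_1,C_0>0$ with the following property. Let $d\ge2$, and let the norm be Euclidean. Let $T:\mathcal K\to\mathcal K$ be a $\beta$-stable monotone enlargement that commutes with translations and rotations. Then, for every $\mathcal U\in\mathcal K$ and every unit vector $\theta$,*
$$\beta\big(h_{T(\mathcal U)}(\theta)-h_{\mathcal U}(\theta)\big)\ge c_1\Phi(\mathcal U,\theta,d/\beta)-C_1d .\tag{17}$$
*Moreover,*
$$\mathcal E_{C_0\beta}(\mathcal U)\subseteq T(\mathcal U)+\frac d\beta B\qquad\text{for every }\mathcal U\in\mathcal K.\tag{18}$$

*Proof* *Step 1: consequences of stability.* Let $\Delta>0$ be a defect of $(T(\mathcal U),T(\mathcal U'))$ at $(\xi,\xi')$. Put $\delta=\mathbf{Haus}(\mathcal U,\mathcal U')$, $K=\|\xi-\xi'\|$ and $M=\max\{\|\xi\|,\|\xi'\|\}$. Proposition 4.1(b) with $\rho=\Delta$, together with (2), gives $\Delta\le2K\delta+\delta\sqrt{\beta M\Delta}$. Hence
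$$\Delta\le4K\delta+\beta M\delta^2 .\tag{19}$$
By Lemma 7.1, $F(\mathcal W,\xi)=h_{T(\mathcal W)}(\xi)$ has property $P(\eta,1/32)$ with $\eta=1/(32\beta)$. It also satisfies (13).

At $\xi'=0$, every point of $T(\mathcal U')$ is a maximizer. Thus (19) gives $h_{T(\mathcal U')}(\xi)-h_{T(\mathcal U)}(\xi)\le4\delta+\beta\delta^2$ for unit vectors $\xi$. Apply this along increasingly fine subdivisions of the path $(1-t)\mathcal U+t\,\mathcal U'$. The quadratic terms vanish in the limit, so
$$\mathbf{Haus}(T(\mathcal U),T(\mathcal U'))\le4\,\mathbf{Haus}(\mathcal U,\mathcal U').\tag{20}$$

*Step 2: one scale.* Fix the unit vector $\theta$. For $\mathcal A\in\mathcal K$ contained in $\theta^\perp$, write $E(\mathcal A)=h_{T(\mathcal A)}(\theta)$. This functional is nonnegative, monotone, and invariant under translations within $\theta^\perp$.

Suppose that the projection of $\mathcal A$ onto the span of orthonormal vectors $e_1,\dots,e_k\in\theta^\perp$, with $k\ge1$, equals $\prod_i[-a_i,a_i]$. Suppose also that $p=(\sum_i\eta^2/a_i^2)^{1/2}\le1/32$. We claim that
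$$E\big(\tfrac{16}{15}\mathcal A\big)\ge\frac{E(\frac1{15}\mathcal A)}{\sqrt{1+p^2}}+\frac{k\eta}3 .\tag{21}$$

Use Lemma 7.2(c) with $e=\theta$, $v_i=(\eta/a_i)e_i$ and $\mathcal U=\frac1{15}\mathcal A$. It gives a vector $x=x_s$ of norm $p$ such that
$$h_{T(\mathcal W_s)}(\theta+x)\ge E\big(\tfrac1{15}\mathcal A\big)+\tfrac34k\eta .$$
Let $O$ be the rotation in the plane of $\theta$ and $x$ with $\theta+x=\sqrt{1+p^2}\,O\theta$. Write $w\in\mathcal A$ as $w_\perp+t\hat x$, where $\hat x=x/p$ and $w_\perp$ is orthogonal to this plane. Then $|t|p=|\langle w,x\rangle|\le k\eta$, and
$$Ow=w_\perp+t\,O\hat x,\qquad w-\langle w,x\rangle\theta=w_\perp+t\sqrt{1+p^2}\,O\hat x .$$
These two points are at distance at most $|t|p^2/2\le k\eta p/2$. The angle of $O$ is $\arctan p$, so also $\|Ow-w\|\le|t|p\le k\eta$. Since $\frac{16}{15}\mathcal A=\frac1{15}\mathcal A+\mathcal A$, we obtain
$$\mathbf{Haus}\big(\mathcal W_s,O(\tfrac{16}{15}\mathcal A)\big)\le k\eta\big(\tfrac1{15}+\tfrac p2\big).$$
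As $T$ commutes with $O$, (20) yields
$$E\big(\tfrac{16}{15}\mathcal A\big)\ge\frac{E(\frac1{15}\mathcal A)+\frac34k\eta}{\sqrt{1+p^2}}-4k\eta\big(\tfrac1{15}+\tfrac p2\big).$$
For $p\le1/32$, this implies (21).

*Step 3: all scales.* Let $\mathcal A\subset\theta^\perp$ project onto $\prod_i[-a_i,a_i]$, now with arbitrary $a_i>0$. Put
$$a_*=64\eta\sqrt d=\frac{2\sqrt d}\beta,\qquad I_j=\{i:16^{-j}a_i\ge a_*\}\quad(j\ge0).$$
For each nonempty $I_j$, consider the set $\frac{15}{16}16^{-j}\mathcal A$ and the coordinates in $I_j$. Let $p_j$ be the corresponding value of $p$. Summing a geometric series in each coordinate gives
$$\sum_jp_j^2\le d\Big(\frac{16\eta}{15a_*}\Big)^2\frac{256}{255}\le\frac1{32^2}.$$
Hence (21) applies and gives
$$E(16^{-j}\mathcal A)\ge\frac{E(16^{-j-1}\mathcal A)}{\sqrt{1+p_j^2}}+\frac{|I_j|\eta}3 .$$
Iterate until $I_j$ is empty, using $E\ge0$ and $\prod_j(1+p_j^2)^{-1/2}\ge3/4$. The result is
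$$E(\mathcal A)\ge\frac\eta4\sum_j|I_j|\ge\frac{\eta}{4\log16}\sum_i\log\frac{a_i}{a_*}.\tag{22}$$

*Step 4: an arbitrary set.* Translate $\mathcal U$ so that $h_{\mathcal U}(\theta)=0$, and put $r=d/\beta$. Let $A$ be the orthogonal projection of $\operatorname{Cap}(\mathcal U,\theta,r)$ onto $\theta^\perp$. Then $A\subseteq\mathcal U+rB$. Monotonicity and (20) give
$$h_{T(\mathcal U)}(\theta)\ge E(A)-4r .\tag{23}$$

Let $B'=B\cap\theta^\perp$. The set $\operatorname{Cap}(\mathcal U,\theta,r)+rB$ lies in a cylinder of height $3r$ over $A+rB'$. The ball $rB$ contains a double cone of volume $(2r/d)\operatorname{vol}_{d-1}(rB')$. Therefore
$$\Phi(\mathcal U,\theta,r)\le\log\frac{\operatorname{vol}_{d-1}(A+rB')}{\operatorname{vol}_{d-1}(rB')}+\log\frac{3d}2 .\tag{24}$$

Apply Lemma 7.3 to $A$ in $\theta^\perp$. Let $\mathcal A$ be the part of $A$ that projects into the resulting box, translated within $\theta^\perp$ so that the box is centered. Then $E(A)\ge E(\mathcal A)$. Since $a_*=2r/\sqrt d$, Lemma 7.3 and (24) give
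$$\sum_i\log(a_i/a_*)\ge\tfrac12\Phi(\mathcal U,\theta,r)-C_3d$$
with an absolute constant $C_3$. Together with (22), (23) and $\eta=1/(32\beta)$, this proves (17).

*Step 5: comparison.* Let $X\ge0$ be the left side of (17), and let $C_0\ge1$. Caps shrink with their depth, so
$$\Phi(\mathcal U,\theta,r/C_0)\le\Phi(\mathcal U,\theta,r)+d\log C_0.$$
By (5) and (17),
$$\beta\big(h_{\mathcal E_{C_0\beta}(\mathcal U)}(\theta)-h_{\mathcal U}(\theta)\big)\le\frac1{C_0}\Big(\frac{X+C_1d}{c_1}+d\log C_0+4d\Big).$$
For a sufficiently large absolute constant $C_0$, the right side is at most $X+d$. Since $\theta$ was arbitrary, (18) follows. □

The map $\mathcal E_\beta$ itself satisfies all hypotheses of Theorem 7.4. By (5), the radius $d/\beta$ in (18) is no larger than the amount that $\mathcal E_\beta$ adds to any set in any direction. Thus, within this class, the unavoidable conservatism in direction $\theta$ is $\Phi(\mathcal U,\theta,d/\beta)/\beta$, up to absolute factors and an additive term of order $d/\beta$.

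## 8 Implications of regularization

### 8.1 Implications for portfolio execution

The eigenvalue constraint of [14] secures strong convexity. Following it by the entropic regularization gives Lipschitz stability, provided the constraint can be satisfied with a margin.

**Proposition 8.1** *Consider (1) with nonnegative trades. Let $\rho,\sigma>0$ and $0<\varepsilon\le\rho/8$, and choose $\beta$ by (6) with $d=2m^2$. Suppose that each of $\mathcal U,\mathcal U'\in\mathcal K_D$ contains a scenario with $\lambda\ge\rho+\sigma$. Let $z$ and $z'$ be the robust strategies for $\mathcal E_\beta(\mathcal V(\mathcal U,\rho))$ and $\mathcal E_\beta(\mathcal V(\mathcal U',\rho))$. Then, for every $N\ge2$ and $\mu\ge0$,*
$$\|z-z'\|_2\le\|\bar S\|_2\Big(\frac8\rho+\sqrt{\frac{40\,m^{5/2}\log(2+D/\varepsilon)}{\rho\,\varepsilon}}\Big)\Big(1+\frac{4D}\sigma\Big)\mathbf{Haus}(\mathcal U,\mathcal U').$$
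*The strategy $z$ is optimal for $RC(\mathcal V(\mathcal U,\rho))$ to within $\sqrt m\,\|\bar S\|_2^2\,\varepsilon$.*

*Proof* Here $\varphi(z)=(\frac1\tau\sum_kn_kn_k^T,\ \sum_kx_kn_k^T)$. The dual norm of $(X,Y)$ is $\max\{\frac\tau2\|X\|_{\rm nuc},\|Y\|_{\rm nuc}\}$, where $\|\cdot\|_{\rm nuc}$ is the nuclear norm. Nonnegativity gives $\sum_k\|n_k\|_2^2\le\|\bar S\|_2^2$. It also shows that entry $(i,j)$ of $\sum_kx_kn_k^T$ lies in $[0,\bar S_i\bar S_j]$. Thus we may take $M=\sqrt m\|\bar S\|_2^2$.

For any two strategies, $\sum_k\|n_k-n_k'\|_2^2\le4\|z-z'\|_2^2$. Summation by parts gives
$$\sum_{k=1}^N\big(x_kn_k^T-x_k'(n_k')^T\big)=\sum_{k=1}^{N-1}\big((x_k-x_k')n_k^T-n_{k+1}'(x_k-x_k')^T\big).$$
The Cauchy–Schwarz inequality, applied to both components of $\varphi$, allows $K=2\|\bar S\|_2$.

For $\mu=0$, the Hessian is block tridiagonal with blocks $-\Theta$, $\Theta+\Theta^T$ and $-\Theta^T$, where $\Theta=(H+H^T)/\tau-G$. It is linear in $u$, with norm at most $4\|\Theta\|_2\le4\|u\|$. Hence $\lambda$ is concave and $4$-Lipschitz. It follows that $\mathcal V(\mathcal U,\rho)+\varepsilon B$ is $(\rho/2)$-admissible, and likewise for $\mathcal U'$.

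Let $\delta=\mathbf{Haus}(\mathcal U,\mathcal U')$ and $u\in\mathcal V(\mathcal U,\rho)$. Some $u'\in\mathcal U'$ lies within $\delta$ of $u$, so $\lambda(u')\ge\rho-4\delta$. Move $u'$ a fraction $4\delta/(\sigma+4\delta)$ of the way to a scenario of $\mathcal U'$ with $\lambda\ge\rho+\sigma$. By concavity, the resulting point lies in $\mathcal V(\mathcal U',\rho)$. By symmetry,
$$\mathbf{Haus}(\mathcal V(\mathcal U,\rho),\mathcal V(\mathcal U',\rho))\le(1+4D/\sigma)\delta.$$
Corollary 6.1 completes the proof. □

### 8.2 Implications for linear objectives

If the objective has no curvature, the uncertainty set can supply it.

**Proposition 8.2** *Let $d\ge2$, let the norm be Euclidean, and choose $\beta$ by (6). Let $\mathcal R$ be a nonempty compact convex subset of the unit ball of $\mathbb R^{d-1}$, and let $\Upsilon(z,(a,b))=a^Tz+b$. For $\mathcal U\in\mathcal K_D$, the problem $RC(\mathcal E_\beta(\mathcal U)+\varepsilon B)$ has a unique solution. This solution is optimal for $RC(\mathcal U)$ to within $3\varepsilon$. It is Lipschitz in $\mathcal U$ with constant at most $12\sqrt{d\log(2+D/\varepsilon)}/\varepsilon$.*

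*Proof* The problem equals $RC(\mathcal E_\beta(\mathcal U))$ with $\varphi(z)=(z,1)$ and $f(z)=\varepsilon\sqrt{1+\|z\|_2^2}$. Apply (11) with $K=1$, $M=\sqrt2$ and $\rho=2^{-3/2}\varepsilon$. The total enlargement is at most $2\varepsilon$, so every worst case cost increases by an amount in $[0,2\sqrt2\,\varepsilon]$. □

## 9 Concluding remarks

One enlargement of the uncertainty set makes the exact robust solution Lipschitz continuous for all strongly convex problems in the class of Sect. 2. In the parameter range stated after Theorem 7.1, its constant has the best order available to a monotone regularization. In the Euclidean norm it is also minimal on every set, in the sense of (18), among the stable monotone enlargements that commute with rigid motions.

Three questions remain open. For regularizations that are not monotone, our upper and lower bounds differ by a factor of order $\sqrt{\log(D/\varepsilon)}$. We have not treated uncertain constraints. Finally, $\mathcal E_\beta(\mathcal U)$ is described by the integral of a log-concave function, whereas the regularization of [14] adds a single linear matrix inequality. We do not know whether comparable stability is possible with a small semidefinite representation.
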